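# Distributed online convex control in radial networks: a square-root law in network depth for the worst-case dynamic regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the online convex optimisation problem behind distributed voltage control by battery storage. Each of $N$ agents sets its own injection, observes its own block of one Lagrangian subgradient per round, and communicates with its neighbours. Zhao, Parisio and Milanović bounded the dynamic regret over $T$ rounds by $\mathcal O(\sqrt{T\Delta})$, where $\Delta$ is the drift of the optimal setpoints. For convex data with bounded subgradients, fixed compact device sets and an exact penalty (which their polyhedral voltage problem has), a two-layer algorithm is shown to keep both regret and weighted cumulative constraint violation within $\tilde{\mathcal O}(\bar\Gamma\sqrt{N\tau}\,(R_z+\Delta))$, without knowing $\Delta$. Here $\tau$ is the network depth, $R_z$ bounds the diameter of the decision set, and $\bar\Gamma$ is the root sum of squares of the agents' subgradient bounds. For general convex costs, deterministic algorithms and large $N$, the smaller of this bound and the square-root bound is optimal, up to logarithms, on a tree of every depth. On these trees and over long horizons, purely centralised control pays $\tau$ in place of $\sqrt\tau$.

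*Keywords:* Distributed algorithms, online convex optimisation, dynamic regret, lower bounds, voltage control

## 1. Introduction

Battery energy storage systems (BESS) in distribution networks can support the voltage at transmission interconnection points, provided that they react quickly and in a coordinated way. These requirements conflict. A battery sees its own measurements at once, but information from the far end of a feeder arrives many rounds later.

Control schemes are usually classed as centralised, decentralised or distributed. Centralised schemes use complete but old information. Decentralised schemes use fresh local information, which can be insufficient [2]. Zhao, Parisio and Milanović [1] proposed a distributed scheme based on online convex optimisation (OCO). Their Theorem 3.1 gives dynamic regret $\mathcal O(\sqrt{T\Delta})$ with a stepsize tuned to the drift $\Delta$. It states no bound on constraint violation and no lower bound.

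The square-root rate is optimal against arbitrary comparator sequences [3, 4]. Distributed methods for general convex costs and coupled constraints also have bounds that grow polynomially in $T$ [5, 6]. Against the per-round minimisers, bounds linear in the drift are known when the whole cost is revealed, or when it is smooth with a vanishing gradient at the optimum [7]. They are also known for smooth strongly convex costs [8]; see [9] for networks. For nonsmooth costs, low-regret cutting-plane methods [10, 11] recently reached the optimal regret $\mathcal O(\sqrt n)$ in dimension $n$ [12], with a small-loss extension in [13]. These results concern a fixed comparator and one learner who immediately sees the whole subgradient. None of these works determines the cost of following a moving optimum when the subgradient is scattered over a network.

*Main contribution*

The setting is that of [1], with an exact-penalty assumption in place of the bound on constraint values. The symbol $\tilde{\mathcal O}$ hides powers of $\ln(NT)$.

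*i)* Regret and weighted cumulative violation are $\tilde{\mathcal O}(\bar\Gamma\sqrt{N\tau}(R_z+\Delta))$ on every connected network of depth $\tau$ (Theorem 3.1). On a fixed network this is $\mathcal O((R_z+\Delta)\ln^2T)$. No smoothness, strong convexity or knowledge of $\Delta$ is needed.

*ii)* For general convex costs, deterministic algorithms and large $N$, the factor $\sqrt{N\tau}$ is optimal up to logarithms in the worst case over trees of depth $\tau$ (Theorem 3.2 and Corollary 3.2).

*iii)* In the same class, both local reaction and communication are needed. Centralised control pays $\tau\sqrt N$ on those trees over long horizons. Without communication, the square-root rate is optimal up to logarithms for horizons up to exponential in $N$ (Theorem 3.2).

Two ideas are central. First, local controllers can force the sum of $H$ consecutive feedback vectors to grow like $\sqrt H$, even against an adversary. Second, three distant groups of agents can be given exact subgradients that look like noise to each group.

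Several tools are borrowed. The local layer uses coin betting [14], added to another iterate as in [15], with the projection correction of [16]. The coordinator uses a Gaussian version of the Steiner point of a work function, from convex body chasing [17–19]. Its analysis uses a likelihood-ratio comparison of the kind found in [20], and delay is handled by interleaving [21]. The lower bound combines the successive hidden directions of [22] with couplings that have a constant sum [23].

## 2. Voltage control problem

Table 1 collects the main symbols. Norms are Euclidean unless marked otherwise, and $[x]^+=\max\{x,0\}$.

Table 1: Variables and parameters

| Symbol | Meaning |
|---|---|
| $N$, $n=2N$ | numbers of agents and of scalar decisions |
| $z_i=(p_i,q_i)\in\mathcal Z_i$ | active and reactive injection of agent $i$ |
| $\tau$, $H$ | network depth and block length |
| $R_z$, $\Delta_z(T)$ | diameter bound and drift of the optimum |
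| $\Gamma$, $\Gamma_i$, $\bar\Gamma$ | global, local and aggregated subgradient bounds |
| $\Lambda$ | exact-penalty constant |

### 2.1. Distribution network modelling

Consider a radial feeder with a reference bus and $N$ further buses. The linearised DistFlow model used in [1] gives the voltages

$$v_t(z)=\bar v_t+Rp+Xq,$$

where $\bar v_t$ describes uncontrolled load and generation. The matrices $R^{-1}$ and $X^{-1}$ are weighted Laplacians of the feeder, grounded at the reference bus. They are positive definite and couple only adjacent buses.

### 2.2. Problem formulation

With $\mathcal Z=\prod_i\mathcal Z_i$, the optimal setpoint in round $t$ is

$$z_t^*\in\arg\min\{f_t(z): z\in\mathcal Z,\ g_t(z)\le0\},\tag{1}$$

and this problem is assumed feasible. In the voltage problem, $\mathcal Z_i$ is a polygon, $g_t\le0$ expresses $v_{\min}\le v_t(z)\le v_{\max}$, and

$$f_t(z)=\frac\gamma2\|v_t(z)-v_t^{\rm set}\|^2+\frac\omega4\,(p^TRp+q^TXq).\tag{2}$$

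Like Theorem 3.1 of [1], the results below concern general convex $f_t,g_t$ and a fixed set $\mathcal Z$. State-of-charge dynamics, which make $\mathcal Z$ depend on past actions, are not covered.

## 3. Distributed voltage control

### 3.1. Online convex optimisation framework

The agents are the vertices of a communication graph. In round $t$, agent $i$ applies $z_{i,t}\in\mathcal Z_i$ and observes its block $d_{i,t}$ of

$$d_t=\nabla f_t(z_t)+\sum_j\lambda_{j,t}\nabla g_{j,t}(z_t).\tag{3}$$

It then exchanges one message with each neighbour. Here $\nabla$ denotes a subgradient selected by the environment, and the multiplier $\lambda_{j,t}$ may depend on the measured value $g_{j,t}(z_t)$. This is the feedback used by the saddle-point update analysed in [1].

When the graph is connected, one agent acts as coordinator. The *depth* $\tau\ge1$ is the largest hop distance from it. Define

$$\mathrm{Reg}_T^d=\sum_{t=1}^T\big(f_t(z_t)-f_t(z_t^*)\big),\qquad \Delta_z(T)=\sum_{t=2}^T\|z_t^*-z_{t-1}^*\|.$$

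The upper bound is proved for the stricter loss

$$\ell_t=|f_t(z_t)-f_t(z_t^*)|+\Lambda\,\|[g_t(z_t)]^+\|_1,$$

in which neither cost errors nor violations can cancel.

### 3.2. Distributed algorithm design

The constants $\Gamma,\Gamma_i,\bar\Gamma,R_z,\Lambda$ are those of Section 3.4.1. Split time into blocks of $H\ge2\tau$ rounds, the last of which may be shorter. Set

$$J=\lceil\log_2H\rceil,\qquad \sigma=\frac{\Gamma R_z}{2nJT},\qquad L=\ln\big(2nJ(1+HT)\big),$$

$$S=3\big(\Gamma\sqrt{LH}+\bar\Gamma L\big),\qquad C=12\sqrt L\,\big(\sqrt n+\sqrt{2L}\big).$$

The multipliers are $\lambda_{j,t}=3\Lambda$ if $g_{j,t}(z_t)>0$, and $\lambda_{j,t}=0$ otherwise.

*Local layer.* During block $k$, each agent holds its part of an anchor $a_k\in\mathcal Z$. For each of its two coordinates $c$, and each $\beta\in\{\pm2^{-j}/\Gamma_i:1\le j\le J\}$, agent $i$ keeps an account $b_{c,\beta}$. All accounts are reset to $\sigma$ at the start of a block. In round $t$ the agent computes

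$$w_{c,t}=a_{c,k}+\sum_\beta\beta\,b_{c,\beta},\qquad z_{i,t}=\Pi_{\mathcal Z_i}(w_{i,t}),\tag{4}$$

where $\Pi$ is the Euclidean projection. Let $\nu_{i,t}$ be the unit vector along $w_{i,t}-z_{i,t}$, or zero if these points coincide. After observing $d_{i,t}$, the agent sets

$$u_{i,t}=d_{i,t}+[-\langle d_{i,t},\nu_{i,t}\rangle]^+\nu_{i,t},\qquad b_{c,\beta}\leftarrow b_{c,\beta}\,(1-\beta u_{c,t}).\tag{5}$$

*Coordinating layer.* Let $U_k$ be the sum of $u_t$ over block $k$, and let $\psi(x)=\max\{x,2x\}$. Define functions on $\mathcal Z$ by $V_1=V_2=0$ and

$$V_{k+2}(y)=\min_{y'\in\mathcal Z}\Big\{V_k(y')+\psi\big(\langle U_k,y'-a_k\rangle/S\big)+C\|y-y'\|\Big\}.\tag{6}$$

Let $\hat y_k(\theta)$ minimise $V_k(y)+\langle\theta,y\rangle$ over $\mathcal Z$. The anchor is any $a_k\in\mathcal Z$ with

$$\|a_k-\mathbb E\,\hat y_k(\theta)\|\le R_z/T,\qquad\theta\sim\mathcal N(0,144L\,I_n).\tag{7}$$

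### 3.3. Distributed algorithm implementation

*3.3.1. Communication and computation*

The anchors $a_1,a_2$ are computed beforehand. During block $k+1$, the parts of $U_k$ travel to the coordinator along a shortest-path tree, and the parts of $a_{k+2}$ travel back. This takes $2\tau$ rounds.

If a link carries only two real numbers per round, $H=2N$ suffices. Order the other agents by depth. The $j$th has depth at most $j$, so its data can be timed to arrive in round $j$ without stopping. Two packets never use a link simultaneously, since they would then arrive together. The return schedule is the reverse.

The local layer costs one planar projection and $\mathcal O(\ln H)$ operations per agent and round. The coordinator does considerably more work than any agent in [1], since each $\hat y_k(\theta)$ requires a convex program in $\mathcal O(kn)$ variables. An average of $T^2$ samples has expected error at most $R_z/T$. The analysis is linear in this error, so the bound then holds in expectation. Computing time can be included in $H$.

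*3.3.2. Use of local voltage measurements*

For the cost (2), the vector $d_{i,t}$ involves distant voltages. As in [1], scaling removes this dependence. Let $K=\mathrm{diag}(R^{-1},X^{-1})$, and let $\mu_{i,t}$ be the multiplier of the upper voltage limit at bus $i$ minus that of the lower limit. Then

$$(Kd_t)_i=\big(\gamma(v_{i,t}-v_{i,t}^{\rm set})+\mu_{i,t}\big)(1,1)+\tfrac\omega2z_{i,t},$$

which is known at bus $i$. In the *scaled version*, the coordinator works on $K^{-1}\mathcal Z$ and the agents use

$$z_{i,t}=\Pi_{\mathcal Z_i}\big((Kw_t)_i\big),\qquad u_t=Kd_t+K(\Gamma_i\nu_{i,t})_{i=1}^N.\tag{8}$$

Here $\nu_{i,t}$ is the unit vector along $(Kw_t)_i-z_{i,t}$, or zero. Equation (8) needs two exchanges between adjacent buses per round.

### 3.4. Convergence analysis

*3.4.1. Assumptions*

**A.1** The functions $f_t$ and $g_{j,t}$ are convex. With the multipliers above, $\|d_t\|\le\Gamma$ and $\|d_{i,t}\|\le\Gamma_i$ for known positive constants. Put $\bar\Gamma=(\sum_i\Gamma_i^2)^{1/2}$. Without loss of generality, $\Gamma_i\le\Gamma\le\bar\Gamma$.

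**A.2** Each $\mathcal Z_i$ is compact and convex, and $\mathcal Z$ has diameter at most $R_z>0$.

**A.3** For a known $\Lambda>0$, $f_t(z)+\Lambda\|[g_t(z)]^+\|_1\ge f_t(z_t^*)$ for all $t$ and all $z\in\mathcal Z$.

With $m$ constraints, the gradient bound $G$ of [1] gives A.1 with $\Gamma_i=\Gamma=G(1+3\Lambda\sqrt m)$.

**Remark 3.1.** *A.3 holds in the voltage problem.* There $\mathcal Z$ is a polytope and $g_t$ is affine with a fixed matrix. By Hoffman's theorem [24], the distance from $z\in\mathcal Z$ to the feasible set is at most $\kappa_H\|[g_t(z)]^+\|_1$, with $\kappa_H$ independent of the right-hand sides. For $G$-Lipschitz costs one can therefore take $\Lambda=G\kappa_H$, which may depend on the network but not on $T$. For general constraints, some assumption of this kind is necessary: without it, the order $\sqrt{T\Delta}$ cannot be improved (Appendix E).

*3.4.2. Upper bound*

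The first lemma is the source of the square root in the depth.

**Lemma 3.1.** *Under A.1–A.3, $r_t:=\langle u_t,w_t-z_t^*\rangle\ge\ell_t$ in every round. The sum of $u_t$ over any initial segment of a block has norm at most $S$.*

The second lemma describes the coordinator.

**Lemma 3.2.** *Let $\mathcal K=\{k_0,k_0+2,\dots,k_1\}$ be a set of blocks with $\|U_k\|\le S$. For arbitrary $y_k\in\mathcal Z$, put $\rho_k=\langle U_k,a_k-y_k\rangle$, and let $P$ be the path length of $(y_k)_{k\in\mathcal K}$. Under A.2,*

$$\sum_{k\in\mathcal K}\rho_k\le\sum_{k\in\mathcal K}[-\rho_k]^++SC(2R_z+P)+11SR_z.$$

**Theorem 3.1.** *Let the graph be connected, let A.1–A.3 hold, and let $H\ge2\tau$. For every union $I$ of consecutive blocks, with $\Delta_I$ the drift of $z_t^*$ within $I$, algorithm (4)–(7) satisfies*

$$\sum_{t\in I}\ell_t\le255\,L\,\big(\Gamma\sqrt H+\bar\Gamma\sqrt L\big)\big(\sqrt N+\sqrt L\big)(R_z+\Delta_I).\tag{9}$$

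*In particular, $\mathrm{Reg}_T^d$ and $\Lambda\sum_t\|[g_t(z_t)]^+\|_1$ are both*

- $\tilde{\mathcal O}\big(\bar\Gamma\sqrt{N\tau}\,(R_z+\Delta_z(T))\big)$ *for $H=2\tau$;*
- $\tilde{\mathcal O}\big(\Gamma N(R_z+\Delta_z(T))\big)$ *for $H=2N$, with two real numbers per link and round.*

**Corollary 3.1.** *For the voltage problem under A.1–A.3, with communication along the lines, the scaled version (8) with the constants of Appendix C satisfies (9) after replacing $\Gamma$ and $\bar\Gamma$ by $3\|K\|\|K^{-1}\|\bar\Gamma$.*

*3.4.3. Lower bounds*

For an integer $h\ge1$, call a graph *$h$-spread* if it contains three sets of at least $N/25$ agents whose pairwise distances are at least $h$. Call an algorithm *centralised* if all setpoints are computed at one fixed agent, while the others only relay data and apply the setpoints they receive.

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Let $\mathcal Z_i=[-1,1]^2$ and $\Gamma_i=1$, so that $R_z=2\sqrt{2N}$ and $\bar\Gamma=\sqrt N$. Let the graph be $h$-spread, with $N\ge c^{-1}\ln(2h)$, and let $0\le\Delta\le(T-1)R_z$.*

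*(a) For every deterministic algorithm following Section 3.1, with messages of any size, there is an instance satisfying A.1–A.3 with $g_t\equiv0$, $\Delta_z(T)\le\Delta$ and*

$$\mathrm{Reg}_T^d\ge\frac{c\,\bar\Gamma}{\ln^{3/2}(Nh)}\min\Big\{\sqrt{Nh}\,(R_z+\Delta),\ \sqrt{TR_z(R_z+\Delta)}\Big\}.\tag{10}$$

*(b) If the algorithm is centralised and $T\ge Nh(1+\Delta/R_z)$, there is such an instance with*

$$\mathrm{Reg}_T^d\ge c\,\bar\Gamma\,h\sqrt{N/\ln N}\,(R_z+\Delta).$$

Other values of $R_z$ and $\bar\Gamma$ follow by scaling. A graph without edges is $T$-spread. Part (a) with $h=T$ therefore shows that, when $N\ge c^{-1}\ln(2T)$, no deterministic communication-free algorithm beats the square-root rate by more than logarithms.

**Corollary 3.2.** *Take the sets and bounds of Theorem 3.2, with $N$ sufficiently large, $1\le\tau<N$, and a known drift budget $\Delta\le(T-1)R_z$. In the worst case over trees of depth $\tau$, the minimax regret of deterministic algorithms under A.1–A.3 is, up to powers of $\ln(NT)$,*

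$$\bar\Gamma\min\Big\{\sqrt{N\tau}\,(R_z+\Delta),\ \sqrt{TR_z(R_z+\Delta)}\Big\}.$$

**Remark 3.2.** The lower bounds use piecewise linear costs. They concern the general convex class, and do not assert that the particular quadratic (2) is equally hard.

## 4. Case study

The comparisons in this section are analytical; no simulations are reported.

### 4.1. Effect of the drift

Fix a network and let $\Delta_z(T)$ be of order $T^a$, with $0\le a<1$. The bound of [1] is of order $T^{(1+a)/2}$. Theorem 3.1 gives $\mathcal O(T^a\ln^2T)$, for the violation as well as the regret. It also applies to later time windows, so the guarantee after a disturbance does not depend on the earlier drift.

### 4.2. Effect of the feeder

Table 2 applies the theorems to three layouts. In each, the graph is $h$-spread with $h$ of order $\tau$. For the second layout, divide the laterals into three groups and take their outer halves.

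Table 2: Coefficient of $\bar\Gamma(R_z+\Delta)$ in the setting of Theorem 3.2, for long horizons and up to logarithms

| Feeder | Depth | Proposed method (optimal) | Centralised control (at least) |
|---|---|---|---|
| Star | $1$ | $N^{1/2}$ | $N^{1/2}$ |
| $\sqrt N$ laterals of $\sqrt N$ buses | $\sqrt N$ | $N^{3/4}$ | $N$ |
| Line | $N-1$ | $N$ | $N^{3/2}$ |

## 5. Conclusion

Under an exact penalty, the $\sqrt{T\Delta}$ guarantee of [1] can be replaced by one that is linear in the drift, polylogarithmic in the horizon, and covers constraint violation. Fast local corrections reduce the cost of a slow coordinator to the square root of its delay. For deterministic algorithms and general convex costs, this is optimal up to logarithms on worst-case trees. The exact logarithmic factors, a cheaper coordinator and state-of-charge dynamics remain to be studied.

## Appendix A. Proof of Lemma 3.1

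*Penalty.* Let $F_t=f_t+3\Lambda\|[g_t]^+\|_1$, so that $d_t\in\partial F_t(z_t)$. Put $x=f_t(z_t)-f_t(z_t^*)$ and $y=\Lambda\|[g_t(z_t)]^+\|_1$. By A.3, $x\ge-y$, and hence $|x|\le x+2y$. Thus

$$\ell_t\le x+3y=F_t(z_t)-F_t(z_t^*)\le\langle d_t,z_t-z_t^*\rangle.\tag{A.1}$$

*Projection.* The correction in (5) removes a negative component along $\nu_{i,t}$. Therefore $\|u_{i,t}\|\le\|d_{i,t}\|$ and $\langle u_{i,t},w_{i,t}-z_{i,t}\rangle\ge0$. The projection inequality gives $\langle\nu_{i,t},z_{i,t}-z_{i,t}^*\rangle\ge0$. It follows that

$$\langle u_{i,t},w_{i,t}-z_{i,t}^*\rangle\ge\langle u_{i,t},z_{i,t}-z_{i,t}^*\rangle\ge\langle d_{i,t},z_{i,t}-z_{i,t}^*\rangle.$$

Summing over $i$ yields

$$r_t\ge\ell_t\ge0,\qquad\|u_t\|\le\Gamma,\qquad\|u_{i,t}\|\le\Gamma_i.\tag{A.2}$$

*Accounts.* Fix an initial segment of block $k$; all sums over $t$ below run over it. The accounts stay positive because $|\beta u_{c,t}|\le1/2$. Their initial total is $W_0=2nJ\sigma=\Gamma R_z/T$. Let $W$ be their total after the segment. By (4) and (5), round $t$ decreases the total by $\langle u_t,w_t-a_k\rangle$. Hence

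$$0\le\sum_tr_t=W_0-W+\sum_t\langle u_t,a_k-z_t^*\rangle.\tag{A.3}$$

Consequently every account is at most $W\le W_0+H\Gamma R_z=\sigma e^L$.

For a coordinate $c$ of agent $i$, write $Y_c=\sum_tu_{c,t}$ and $A_c=\sum_tu_{c,t}^2\le H\Gamma_i^2$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$-\beta Y_c-\beta^2A_c\le\ln(b_{c,\beta}/\sigma)\le L.$$

Both signs of $\beta$ are available, so $|Y_c|\le L/\beta+\beta A_c$ for every positive grid value $\beta$.

If $A_c\le4\Gamma_i^2L$, take $\beta=1/(2\Gamma_i)$ to obtain $|Y_c|\le2\Gamma_iL+\sqrt{LA_c}$. Otherwise $\beta^*=\sqrt{L/A_c}$ lies between $2^{-J}/\Gamma_i$ and $1/(2\Gamma_i)$. A grid value in $[\beta^*/2,\beta^*]$ then gives $|Y_c|\le3\sqrt{LA_c}$.

In both cases $|Y_c|\le3\sqrt{LA_c}+2\Gamma_iL$. As $\sum_cA_c\le H\Gamma^2$,

$$\|Y\|\le3\Gamma\sqrt{LH}+2\sqrt2\,\bar\Gamma L\le S.\qquad\blacksquare$$

## Appendix B. Proof of Lemma 3.2

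Define

$$\Phi_k(\theta)=\min_{y\in\mathcal Z}\{V_k(y)+\langle\theta,y\rangle\},\qquad\Psi_k=\mathbb E\,\Phi_k(\theta).$$

The function $\Phi_k$ is concave and every minimiser is a supergradient, so $\hat y_k(\theta)$ is unique almost everywhere. Put $\bar u=U_k/S$ and $D(\theta)=\langle\bar u,\hat y_k(\theta)-a_k\rangle$. Then $|D|\le R_z$, and (7) gives $|\mathbb ED|\le R_z/T$.

*Step 1: a pointwise inequality.* For $y\in\mathcal Z$, let $x=\langle\bar u,y-a_k\rangle$ and $x'=D(\theta+2\bar u)$. Then

$$V_k(y)+\langle\theta,y\rangle+\psi(x)\ge\Phi_k(\theta)+\psi(x').\tag{B.1}$$

If $x\ge x'$, this holds because $\psi$ is increasing. If $x<x'$, the optimality of $\hat y_k(\theta+2\bar u)$ gives

$$V_k(y)+\langle\theta,y\rangle+2x\ge\Phi_k(\theta)+2x',$$

and (B.1) follows from $2(x'-x)\ge\psi(x')-\psi(x)$.

Also, $C\|y-y'\|+\langle\theta,y-y'\rangle\ge-R_z[\|\theta\|-C]^+$ for $y,y'\in\mathcal Z$. With (6) and (B.1), this gives

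$$\Phi_{k+2}(\theta)\ge\Phi_k(\theta)+\psi\big(D(\theta+2\bar u)\big)-R_z[\|\theta\|-C]^+.\tag{B.2}$$

*Step 2: expectations.* The density of $\theta+2\bar u$ relative to that of $\theta$ is $\chi=e^{\kappa\xi-\kappa^2/2}$, where $\xi$ is standard normal and $\kappa=\|\bar u\|/(6\sqrt L)\le1/6$. Considering the two signs of $D$ separately shows that

$$\psi(D)\chi\ge\tfrac43D-R_z\big(2[\tfrac23-\chi]^++[\chi-\tfrac43]^+\big).$$

Since $\kappa^2/2\le1/72$,

$$2\,\mathbb E[\tfrac23-\chi]^+\le\tfrac43\,\mathbb P(\kappa\xi<-\tfrac14),$$

$$\mathbb E[\chi-\tfrac43]^+\le\mathbb E\big[\chi\mathbf 1_{\chi>4/3}\big]=\mathbb P\big(\kappa\xi+\tfrac{\kappa^2}2>\ln\tfrac43\big)\le\mathbb P(\kappa\xi>\tfrac14).$$

Both final probabilities are at most $\mathbb P(\xi>\frac32\sqrt L)\le e^{-L}/2$. Since $e^{-L}\le1/T$,

$$\mathbb E\,\psi\big(D(\theta+2\bar u)\big)=\mathbb E[\psi(D)\chi]\ge-\big(\tfrac43+\tfrac76\big)R_z/T.$$

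A standard Gaussian vector in $\mathbb R^n$ has norm above $\sqrt n+x$ with probability at most $e^{-x^2/2}$. Therefore

$$\mathbb E[\|\theta\|-C]^+\le12\sqrt L\int_0^\infty e^{-(\sqrt{2L}+x)^2/2}\,dx\le\frac{12}{\sqrt2}e^{-L}\le\frac{8.5}T.$$

Taking expectations in (B.2) gives $\Psi_{k+2}\ge\Psi_k-11R_z/T$. Hence $\Psi_{k_1+2}\ge\Psi_{k_0}-11R_z$.

*Step 3: endpoints.* Each $V_k$ is $C$-Lipschitz, $\mathbb E\theta=0$ and $\mathbb E\|\theta\|\le C$. Thus

$$\Psi_{k_0}\ge V_{k_0}(y_{k_0})-2CR_z.$$

Substituting the path $(y_k)$ into (6) gives

$$\Psi_{k_1+2}\le V_{k_1+2}(y_{k_1})\le V_{k_0}(y_{k_0})+\sum_{k\in\mathcal K}\psi(-\rho_k/S)+CP.$$

Combine these inequalities and use $\psi(-x)=-x+[-x]^+$. $\blacksquare$

## Appendix C. Proofs of Theorem 3.1 and Corollary 3.1

Let $y_k$ be the last optimum in block $k$, and let $\Delta_k$ be the drift inside that block. Summation by parts and Lemma 3.1 give

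$$\sum_t\langle u_t,y_k-z_t^*\rangle=\sum_{t\text{ not last}}\Big\langle\sum_{s\le t}u_s,\ z_{t+1}^*-z_t^*\Big\rangle\le S\Delta_k,$$

where all indices lie in the block. By (A.3),

$$0\le\sum_{t\text{ in block }k}r_t\le\rho_k+W_0+S\Delta_k.$$

In particular, $[-\rho_k]^+\le W_0+S\Delta_k$. Apply Lemma 3.2 to the odd and to the even blocks of $I$. Each of the two paths has length at most $\Delta_I$, so

$$\sum_{t\in I}\ell_t\le2\Gamma R_z+2S\Delta_I+2SC(2R_z+\Delta_I)+22SR_z.$$

Since $2\Gamma\le S$ and $C\ge23$, the right side is at most $5SC(R_z+\Delta_I)$. Moreover,

$$5SC=180\sqrt2\,L\big(\Gamma\sqrt H+\bar\Gamma\sqrt L\big)\big(\sqrt N+\sqrt L\big),$$

which proves (9). The two special cases follow from $\Gamma\le\bar\Gamma\le\sqrt N\,\Gamma$. $\blacksquare$

For the corollary, put $e_{i,t}=d_{i,t}+\Gamma_i\nu_{i,t}$, so that $u_t=Ke_t$ and $\langle e_{i,t},\nu_{i,t}\rangle\ge0$. The projection argument of Appendix A and the symmetry of $K$ give

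$$\langle u_t,w_t-K^{-1}z_t^*\rangle=\langle e_t,Kw_t-z_t^*\rangle\ge\langle d_t,z_t-z_t^*\rangle\ge\ell_t.$$

Let $\boldsymbol\Gamma\in\mathbb R^n$ have entry $\Gamma_i$ in both coordinates of agent $i$. Entrywise, $|u_t|\le2|K|\boldsymbol\Gamma$. A tree is bipartite, so conjugation by a diagonal sign matrix turns $K$ into $|K|$. Hence $\|2|K|\boldsymbol\Gamma\|\le3\|K\|\bar\Gamma$.

Run the algorithm with the block norms and the norm of $2|K|\boldsymbol\Gamma$ as subgradient bounds, and with diameter bound $\|K^{-1}\|R_z$. Then (A.2) holds for the comparators $K^{-1}z_t^*$, whose drift is at most $\|K^{-1}\|\Delta_I$. The rest of the proof uses only (A.2) and the convexity, compactness and diameter of the coordinator's set. $\blacksquare$

## Appendix D. Proofs of Theorem 3.2 and Corollary 3.2

Notation introduced here is local to this appendix.

*Step 1: admissible feedback.* Suppose that $z^*\in\mathcal Z$, $\|d_{i,t}\|\le1$ for all $i$, and $r_t:=\langle d_t,z_t-z^*\rangle\ge0$. Then

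$$f_t(z)=\max\{\langle d_t,z-z_t\rangle,\,-r_t\}$$

is convex, has subgradient $d_t$ at $z_t$, is minimised at $z^*$, and gives regret $r_t$. It therefore suffices to construct such vectors. Since $f_t(z_t)=0$, revealing cost values would not help the agents.

Use $Q=1+\lfloor\Delta/R_z\rfloor$ stages of $T_0=\lfloor T/Q\rfloor$ rounds, with one optimum per stage. The drift is then at most $\Delta$. Unused rounds have zero cost and an unchanged optimum.

Let $s$ be the largest power of two not exceeding $N/25$. Keep $s$ agents from each of the three distant sets, and call these the *groups*. Only their active-power coordinates receive nonzero feedback. Set

$$h'=\min\{h,T_0\},\quad k=\lceil400\ln(72h')\rceil,\quad\varepsilon=\tfrac1{50}\sqrt{k/h'},\quad M=\min\{\lfloor s/k\rfloor,\lfloor T_0/h'\rfloor\}.$$

Then $\varepsilon\le1$. For small $c$, the hypothesis on $N$ gives $s\ge k$. Hence $M\ge1$ and

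$$Mh'\ge\tfrac12\min\{sh/k,\,T_0\}.\tag{D.1}$$

Each stage contains $M$ epochs of $h'$ rounds. Fix a stage and the history preceding it.

*Step 2: the hidden optimum.* Take disjoint $s\times k$ column blocks $B_1,\dots,B_M$ of an orthogonal Hadamard matrix, whose entries are $\pm1/\sqrt s$. Draw independent uniform vectors $y_{a,j}\in\{\pm1/\sqrt k\}^k$, for $a=1,2,3$ and $j\le M$. On the active-power coordinates of group $a$, let

$$z^*=\delta\sum_{j=1}^MB_jy_{a,j},\qquad\delta^2=\frac{s}{2M\ln(24s)}.$$

All other coordinates are zero. By Hoeffding's inequality, a given coordinate exceeds $1$ in absolute value with probability at most $1/(12s)$. Thus

$$\mathbb P(z^*\notin\mathcal Z)\le1/4.\tag{D.2}$$

*Step 3: masked subgradients.* Consider a round of epoch $j$, and let $p_a$ be the active powers applied by group $a$. Write

$$x_a=B_j^Tp_a/\delta,\qquad y_a=y_{a,j},\qquad e_a=x_a-y_a.$$

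Call the round *good* if $|\langle x_a,y_a\rangle|\le\|x_a\|/10$ for all three groups. Since $\|y_a\|=1$, a good round has

$$0.99\le\|e_a\|\le1.5\max\{1,\|x_a\|\}.\tag{D.3}$$

From the first bad round to the end of the epoch, give zero feedback. Before that, proceed as follows.

If all $\|x_a\|\le1$, the lengths $\|e_a\|$ satisfy the triangle inequalities by (D.3). Choose orthogonal matrices $O_a$ with $\sum_aO_ae_a=0$. Otherwise take $O_a=I$.

Draw $\zeta$ uniformly from the unit sphere of $\mathbb R^k$, and put $\zeta_a=O_a^T\zeta$. With probability $\varepsilon$, independently, reverse every $\zeta_a$ for which $\langle\zeta_a,e_a\rangle<0$. Given the past and all hidden vectors, $\zeta_a$ then has density

$$1+\varepsilon\,\mathrm{sign}\langle\zeta_a,e_a\rangle\tag{D.4}$$

relative to the uniform distribution. Group $a$ receives $\eta B_j\varphi_a$, where

$$\varphi_a=\zeta_a+5\cdot\mathbf 1_{\|x_a\|>1}\frac{x_a}{\|x_a\|},\qquad\eta=\frac16\sqrt{s/k}.$$

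The rows of $B_j$ have norm $\sqrt{k/s}$ and $\|\varphi_a\|\le6$, so every feedback entry lies in $[-1,1]$. Also,

$$r_t=\eta\delta\sum_a\langle\varphi_a,e_a\rangle.$$

This quantity is nonnegative. If all $\|x_a\|\le1$, the sum is zero before reversal, and reversal can only increase it. Otherwise, each group with $\|x_a\|>1$ contributes at least $5(\|x_a\|-0.1)-1.5\|x_a\|\ge3$. Each of the at most two remaining groups contributes at least $-1.5$.

A coordinate of a uniform unit vector has second moment $1/k$ and fourth moment at most $3/k^2$. By Hölder's inequality, its mean absolute value is at least $1/\sqrt{3k}$. The second term of $\varphi_a$ contributes nonnegatively in a good round. So, until the first bad round, (D.3) and (D.4) give

$$\mathbb E[r_t\mid\text{past and hidden vectors}]\ge\eta\delta\varepsilon/\sqrt k.\tag{D.5}$$

*Step 4: an epoch has no bad round with probability at least $1/2$.* Condition on the history before epoch $j$, which is independent of $y_1,y_2,y_3$. Consider an auxiliary process that continues the construction, with $O_a=I$, from the first bad round onwards. It has the same probability of a bad round, and (D.4) holds in all its rounds.

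At most $h'-1<h$ exchanges within the epoch precede any of its decisions. Feedback given to another group in this epoch therefore cannot reach group $a$, and all remaining agents receive zero. Hence $x_{a,t}$ is a function of the earlier $\zeta_{a,t'}$ alone.

Let $\mathbb P_0$ be the law under which $y_a$ and all $\zeta_{a,t}$ are independent and uniform. By (D.4), their true joint law has density

$$\chi=\prod_t\big(1+\varepsilon\,\mathrm{sign}\langle\zeta_{a,t},x_{a,t}-y_a\rangle\big)$$

relative to $\mathbb P_0$. Under $\mathbb P_0$ each sign has conditional mean zero, so

$$\mathbb E_0\chi^2\le(1+\varepsilon^2)^{h'}\le e^{k/400}.$$

Under $\mathbb P_0$, the vector $x_{a,t}$ is also independent of $y_a$. By Hoeffding's inequality, group $a$ violates the good-round condition during the epoch with $\mathbb P_0$-probability at most $2h'e^{-k/200}$. By the Cauchy–Schwarz inequality, the true probability is at most

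$$\big(2h'e^{-k/400}\big)^{1/2}\le1/6.$$

A union bound over the three groups proves the claim.

*Step 5: conclusion of (a).* By (D.2), (D.5) and Step 4,

$$\mathbb E\Big[\mathbf 1_{z^*\in\mathcal Z}\sum_{t\text{ in the stage}}r_t\Big]\ge\frac{Mh'\eta\delta\varepsilon}{4\sqrt k}=\frac{s\sqrt{Mh'}}{1200\sqrt{2k\ln(24s)}}.$$

Some realisation therefore has $z^*\in\mathcal Z$ and at least this regret. Fix it and continue with the next stage. The algorithm is deterministic, so this produces a fixed instance. Now (10) follows from (D.1) and

$$s>N/50,\quad\bar\Gamma R_z=2\sqrt2N,\quad Q\ge\tfrac12(1+\Delta/R_z),\quad T_0\ge\frac T{2Q},\quad k=\mathcal O(\ln(Nh)).$$

*Step 6: part (b).* One group is at distance at least $h/2$ from the central agent. Its feedback cannot affect its own setpoints until $h$ rounds later. Use only this group, with $k=1$, $M=s$ and epochs of length $h$. These fit in a stage because $T_0\ge Nh$.

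Choose $z^*$ as in Step 2, and give feedback $\sqrt s\,B_j\,\mathrm{sign}(x_a-y_a)$. Then $r_t=\sqrt s\,\delta\,|x_a-y_a|\ge0$. Throughout the epoch, $x_a$ is independent of $y_a\in\{\pm1\}$. Hence $|x_a-y_a|\ge1$ with probability at least $1/2$.

By (D.2), some admissible realisation has stage regret at least $hs^{3/2}/(4\sqrt{2\ln(24s)})$. Summing over the stages proves (b). $\blacksquare$

*Proof of Corollary 3.2.* Theorem 3.1 gives the first upper bound. For the second, use $z_{t+1}=\Pi_{\mathcal Z}(z_t-\alpha d_t)$ as in [3], which needs no communication. It satisfies

$$2\alpha\langle d_t,z_t-z_t^*\rangle\le\|z_t-z_t^*\|^2-\|z_{t+1}-z_t^*\|^2+\alpha^2\Gamma^2.$$

Summing, using (A.1) and optimising $\alpha$ gives $\sum_t\ell_t\le\Gamma\sqrt{TR_z(R_z+2\Delta)}$.

For the lower bound, it suffices to find a $\lceil\tau/6\rceil$-spread tree of depth $\tau$. If $\tau\le N/5$, attach three paths of $\tau-1$ edges to the root. Divide the remaining agents evenly as leaves at the three ends; these sets are at distance $2\tau$. If $\tau>N/5$, take a path of $\tau$ edges from the root and attach the remaining agents to the root. For large $N$, the first, middle and last $\lceil N/25\rceil$ vertices of the path are suitable sets. $\blacksquare$

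## Appendix E. Assumption A.3 cannot be dropped

Take one agent with $\mathcal Z=[-1,1]^2$, and a deterministic algorithm that sees $f_t$, $g_t(z_t)$ and $\nabla g_t(z_t)$ after round $t$. Split $T=QT_0$ rounds into $Q$ equal stages. Let $f_t(p,q)=\xi_tp$, with independent uniform signs $\xi_t$.

Let $p_t^*\in\{\pm1\}$ minimise the total cost of the current stage. Let the $q_t^*$ be independent and uniform on $[0,1/T]$, and define

$$g_t(p,q)=\max\big\{|q-q_t^*|,\ \tfrac14|q_t-q_t^*|\,|p-p_t^*|\big\}.$$

Almost surely $q_t\ne q_t^*$, so $(p_t^*,q_t^*)$ is the only feasible point. All values and subgradients are uniformly bounded, as required in [1], and $\Delta_z(T)\le2Q$.

At $z_t$ only the first term of $g_t$ is active, so the constraint feedback reveals nothing about $p_t^*$. Thus $p_t$ is independent of $\xi_t$, and

$$\mathbb E\,\mathrm{Reg}_T^d=Q\,\mathbb E\Big|\sum_{t=1}^{T_0}\xi_t\Big|\ge\sqrt{QT/3}.$$

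Some realisation therefore has regret at least $\sqrt{T\Delta/6}$ within the drift budget $\Delta=2Q$. $\blacksquare$

## References

[1] T. Zhao, A. Parisio, J. V. Milanović, Distributed control of battery energy storage systems in distribution networks for voltage regulation at transmission–distribution network interconnection points, Control Engineering Practice, doi:10.1016/j.conengprac.2021.104988.

[2] S. Bolognani, R. Carli, G. Cavraro, S. Zampieri, On the need for communication for voltage regulation of power distribution grids, IEEE Transactions on Control of Network Systems 6 (3) (2019) 1111–1123.

[3] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, in: ICML, 2003.

[4] L. Zhang, S. Lu, Z.-H. Zhou, Adaptive online learning in dynamic environments, in: NeurIPS, 2018.

[5] X. Yi, X. Li, L. Xie, K. H. Johansson, Distributed online convex optimization with time-varying coupled inequality constraints, arXiv:1903.04277.

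[6] Z. Pan, H. Lei, F. Zuo, Z. Bian, T. Li, Distributed online convex optimization with nonseparable costs and constraints, arXiv:2602.10452.

[7] T. Yang, L. Zhang, R. Jin, J. Yi, Tracking slowly moving clairvoyant: optimal dynamic regret of online learning with true and noisy gradient, in: ICML, 2016.

[8] A. Mokhtari, S. Shahrampour, A. Jadbabaie, A. Ribeiro, Online optimization in dynamic environments: improved regret rates for strongly convex problems, in: IEEE CDC, 2016.

[9] Y. Zhang, R. J. Ravier, V. Tarokh, M. M. Zavlanos, Distributed online convex optimization with improved dynamic regret, arXiv:1911.05127.

[10] S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, J. Schneider, Contextual recommendations and low-regret cutting-plane algorithms, in: NeurIPS, 2021.

[11] Y. Cai, A. Gupta, V. Gupta, et al., Efficient online inverse optimization with $O(d)$ regret, arXiv:2609.13440.

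[12] A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, D. P. Woodruff, Optimal and efficient online inverse optimization, arXiv:2610.08735.

[13] S. Sakaue, Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization, arXiv:2611.27572.

[14] F. Orabona, D. Pál, Coin betting and parameter-free online learning, in: NeurIPS, 2016.

[15] A. Cutkosky, Combining online learning guarantees, in: COLT, 2019.

[16] A. Cutkosky, Parameter-free, dynamic, and strongly-adaptive online learning, in: ICML, 2020.

[17] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke, Chasing nested convex bodies nearly optimally, in: SODA, 2020.

[18] M. Sellke, Chasing convex bodies optimally, in: SODA, 2020.

[19] C. J. Argue, A. Gupta, G. Guruganesh, Z. Tang, Chasing convex bodies with linear competitive ratio, in: SODA, 2020.

[20] J. Abernethy, Y. H. Jung, C. Lee, A. McMillan, A. Tewari, Online learning via the differential privacy lens, in: NeurIPS, 2019.

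[21] M. J. Weinberger, E. Ordentlich, On delayed prediction of individual sequences, IEEE Transactions on Information Theory 48 (7) (2002) 1959–1976.

[22] A. S. Nemirovski, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[23] B. Wang, R. Wang, Joint mixability, Mathematics of Operations Research 41 (3) (2016) 808–826.

[24] A. J. Hoffman, On approximate solutions of systems of linear inequalities, Journal of Research of the National Bureau of Standards 49 (1952) 263–265.
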